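# Decentralized Gradient Descent Learns Juntas from Correlated Neighbors: A Superpolynomial Separation from Server-Based Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized gradient descent (DGD) is usually judged by how closely it imitates centralized training. We show that its implicit regularization can solve a problem that is intractable for training by global averaging. Each agent holds one uniformly distributed point of $\{\pm1\}^d$, with a bounded, possibly noisy label that depends on $k$ unknown coordinates (a $k$-junta). We assume a rapidly mixing network with sufficiently (polynomially) many agents, whose features are locally dependent and positively, but not perfectly, correlated between neighbors. We prove that DGD with the square loss, a constant step size and early stopping learns every such function, using a diagonal layer followed by random product units. The width, iteration count and inverse precision are polynomial in $d$, $k^k$, the inverse accuracy and the network parameters, with an absolute but very large exponent. For $k\approx\log d/\log\log d$ this gives polynomial time on suitable bounded-degree networks. On the same data, no algorithm that sees only network-wide averages, with worst-case inverse-polynomial error, succeeds in polynomially many rounds once the number of agents is a large enough polynomial. This includes centralized gradient descent and federated averaging, for any architecture and any number of local steps.

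## 1 Introduction

Gradient methods for overparameterized models favor particular solutions even when the objective has no penalty. In diagonal linear networks, small initialization favors sparse solutions [2, 3]. Wu and Sun [1] showed that this survives decentralization: on a sufficiently well connected network, DGD applied to the parametrization $u\odot u-v\odot v$ attains the centralized rate for sparse linear regression. They asked what regularization decentralized algorithms induce in richer models, and whether they provably learn sparse features.

We study the nonlinear version of their problem. Each of $m$ agents holds a single sample $(x_i,y_i)\in\{\pm1\}^d\times[-1,1]$, where $x_i$ is uniform and

$$y_i=f^\star(x_i)+\xi_i,\qquad i\in[m]. \tag{1}$$

Given all features, the labels are independent and the noise has mean zero. The conditional law of $y_i$ is the same for all agents and depends only on the coordinates of $x_i$ in an unknown set $S$, with $|S|\le k$. Agent $i$ has the unpenalized loss

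$$f_i(\beta,w)=\tfrac12\big(y_i-F_{\beta,w}(x_i)\big)^2,\qquad F_{\beta,w}(x)=\frac1{\sqrt P}\sum_{p=1}^P w_p\prod_{j=1}^d\big(1+\omega_{pj}\,\psi(\beta_j)\,x_j\big). \tag{2}$$

Here the $\omega_{pj}$ are fixed independent uniform signs, shared by all agents, and $\psi$ is a clipped square. Thus the input passes through the diagonal layer $\beta\odot\beta$ and then through $P$ random product units. The gates $\beta$ and output weights $w$ are trained simultaneously.

Learning juntas is a standard hard problem. For the parity $f^\star(x)=\prod_{j\in S}x_j$, pooled gradients carry almost no information about $S$. In a physical network, however, neighbors often observe similar data. We ask whether ordinary DGD exploits this similarity, although its objective ignores the graph and no agent holds two samples. It does, and our contributions are as follows.

- **Learning guarantee.** On a large, rapidly mixing network with locally dependent features and positively correlated neighbors, early-stopped DGD learns every $k$-junta at every agent. Its cost is polynomial in $d$ with a very large exponent that does not depend on $k$ (Theorem 1).
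- **Computational separation.** On the same data, with enough agents, algorithms that observe only global averages of limited precision need superpolynomially many rounds for $k\approx\log d/\log\log d$ (Theorem 2 and Corollary 1). In particular, replacing the sparse network by all-to-all averaging destroys the guarantee.
- **Technical analysis.** Gradient flow conserves one quantity per coordinate. For the linear model it is $u_jv_j$, whose drift is an error to be controlled in [1]. We show that gossip increases its analogue at a rate that distinguishes relevant coordinates, and we follow this effect through the whole nonconvex trajectory.
- **Truncation.** Suppose the target has no linear part and its relevant variables have influence bounded below. Then the linear model of [1] already identifies $S$, by truncation of $u\odot v$, with a sample size logarithmic in $d$ for fixed network parameters (Proposition 1).

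## 2 Related works

Three lines of work are closest to ours.

- **Implicit regularization in diagonal networks.** Small initialization induces sparsity [2, 3], and step size and sampling noise change the effective initialization [4]. We borrow three ideas from this literature. Greater depth amplifies small differences between growth rates [5]. Homogeneous layers obey conservation laws [6]. The violation of such laws can be computed from a modified loss by differentiating the symmetry [7, 8].

- **Benefits of decentralization.** The guarantee of [1] matches that of centralized training. Zhu et al. [9] relate decentralized SGD to sharpness-aware minimization. Collins et al. [10] prove that local updates let federated averaging learn a shared linear representation that distributed gradient descent misses. Li et al. [11] show that topology and client placement affect feature learning in a signal–noise model. We know of no earlier superpolynomial advantage of DGD over both centralized and federated gradient methods.

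- **Learning juntas.** From independent uniform samples, the best known algorithms take time $d^{\Omega(k)}$ [12, 13]. Bshouty et al. [14] showed that correlated samples remove this barrier. The statistic that emerges in our analysis is a version of their noise-sensitivity statistics. Cornacchia, Mikulincer and Mossel learn juntas by layerwise SGD, from randomly biased inputs [15] and from a random walk with a loss that uses temporal differences [16]. The latter work also shows that correlations do not automatically help gradient methods. These algorithms have much smaller polynomial bounds than Theorem 1. What is new here is that gossip alone extracts the statistic, under a pointwise loss and joint training. Our lower bound adapts the classical statistical query argument [17, 18], in a precision model like that of [19].

## 3 Preliminaries

### 3.1 Notations

For $A\subseteq[d]$ and $z\in\mathbb R^d$, write $z^A=\prod_{j\in A}z_j$. A function on $\{\pm1\}^d$ has the expansion $h(x)=\sum_A\hat h(A)x^A$, and $\|h\|^2=\sum_A\hat h(A)^2$ is its mean square under the uniform law. The influence of coordinate $j$ is $\sum_{A\ni j}\hat h(A)^2$. For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. We put $J=\frac1m\mathbf 1\mathbf 1^T$.

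### 3.2 Method and Assumptions

Fix a smooth even function $\psi_0$ that equals $b^2$ on $[-1,1]$, is nondecreasing on $[0,\infty)$, and is constant on $[2,\infty)$. Set $B=2k+8$ and $\psi(b)=B^2\psi_0(b/B)$.

We use the DGD iteration of [1], allowing arbitrary errors $\|e_i^t\|\le\tau$ in the received averages:

$$(\beta_i^{t+1},w_i^{t+1})=\sum_{i'=1}^mW_{ii'}\Big((\beta_{i'}^t,w_{i'}^t)-\eta\nabla f_{i'}(\beta_{i'}^t,w_{i'}^t)\Big)+e_i^t,\qquad \beta_i^0=\alpha\mathbf 1,\quad w_i^0=0. \tag{3}$$

**Assumption 1.** *The mixing matrix $W$ is supported on the edges and self-loops of the network. It is nonnegative, symmetric, stochastic and positive semidefinite. The integer $t_{\rm mix}\ge1$ satisfies $\|W^{t_{\rm mix}}-J\|_\infty\le1/2$.*

**Assumption 2.** *The $d$ columns $(x_{ij})_{i\in[m]}$ are independent copies of a mean-zero vector $\zeta\in\{\pm1\}^m$ with the following properties.*

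*(i) It is a function of finitely many independent variables. Each entry depends on at most $D$ of them, and each of them affects at most $D$ entries.*

*(ii) The correlations $R_{ii'}=\mathbb E\zeta_i\zeta_{i'}$ are nonnegative, and*

$$\frac1m\sum_{i,i'}W_{ii'}R_{ii'}^k(1-R_{ii'}^2)\ge\delta>0. \tag{4}$$

Condition (4) says that some gossip weight lies on pairs that are correlated but not identical. Each $x_i$ is exactly uniform.

**Example 1.** Take a 3-regular expander [23] with adjacency matrix $A_G$ and $W=\frac12I+\frac16A_G$, so that $t_{\rm mix}=O(\log m)$. Independently for each coordinate, place uniform signs on the edges and let each agent copy the sign of a random incident edge. Neighbors have correlation $1/9$, and other pairs of distinct agents are independent. Assumption 2 holds with $D=4$ and $\delta=9^{-k-1}$.

**Definition 1.** *A server-based algorithm with precision $\tau$ proceeds in rounds. Each agent computes a vector of norm at most one, in any dimension, from its index, its sample and all previous broadcasts. The server receives the average of these $m$ vectors with an arbitrary error of norm at most $\tau$, and then broadcasts a message. Finally the server outputs a function. Randomization, unlimited computation and knowledge of the graph are allowed.*

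After rescaling bounded messages, this covers full-batch gradient descent, and also federated averaging with full participation and any number of local steps.

## 4 Main Result

**Theorem 1.** *There is an absolute integer $a$ with the following property. Suppose that (1) and Assumptions 1–2 hold, with $k\ge1$, $d>2k$ and $0<\varepsilon\le1$. Take an integer $\Gamma\ge dDt_{\rm mix}(2k)^k/(\delta\varepsilon)$, put $M=\Gamma^a$, and let*

$$\alpha=M^{-5},\qquad \eta=M^{-60},\qquad T=M^{131},\qquad \min\{m,P,1/\tau\}\ge M^{600}. \tag{5}$$

*Run (3). Agent $i$ records its model $\widehat F_i$ the first time more than half of its gates exceed $M^{-4}$ in absolute value, or at time $T$ if this has not happened. It keeps participating after recording.*

*Then, with probability at least $1-2^{-d}$ over the data and the signs $\omega$, for every admissible choice of errors,*

$$\|\widehat F_i-f^\star\|^2\le\varepsilon\qquad\text{for all }i\in[m].$$

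- *The implicit regularizer.* Let $G=\sum_{s\ge1}(W^s-J)$. The network average approximately follows gradient descent on the pooled loss minus $\frac{\eta}{2m}\sum_{i,i'}G_{ii'}\langle\nabla f_i,\nabla f_{i'}\rangle$. Proposition 2 gives the precise version. This term couples the samples of nearby agents and vanishes when $W=J$.

- *Mechanism of feature selection.* The regularizer makes every gate grow. The quantity $1/\beta_j^2$ acts as a countdown, which runs slightly faster for relevant coordinates. For a noiseless parity the initial rates are proportional to $\sum G_{ii'}R_{ii'}^{k-1}$ on $S$ and to $\sum G_{ii'}R_{ii'}^{k+1}$ off $S$. The relevant gates therefore open while the others are still tiny.

- *Generality.* The target needs no low-degree Fourier coefficient, staircase structure or minimal influence. The parameters and the stopping rule do not depend on $f^\star$ or $S$.

- *Dependence on the network.* Condition (5) requires $t_{\rm mix}$ to be at most a small power of $m$. It covers expanders, but not rings or planar grids. The exponents are not optimized, and the theorem is a statement about complexity rather than practical tuning.

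**Theorem 2.** *Suppose that the features satisfy Assumption 2, that $m\ge16D^2/\tau^2$, and that $y_i=x_i^S$ for an independent uniform $k$-subset $S$. For every server-based algorithm with precision $\tau$ and $T$ rounds, there are admissible errors for which its output $h$ satisfies*

$$\Pr\big(\|h-x^S\|^2<\tfrac12\big)\le\frac{1+4T/\tau^2}{\binom dk}+T\exp\Big(-\frac{m\tau^2}{64D^2}\Big).$$

**Corollary 1.** *Let $k=\lfloor\log d/\log\log d\rfloor$. There is an absolute constant $C_0$ such that, for every $C$, there is $C'$ for which the following hold in Example 1 with $d^{C'}\le m\le2d^{C'}$, as $d\to\infty$.*

1. *DGD learns every $k$-junta to squared error $1/d$ with probability $1-o(1)$. Its width, iteration count and inverse precision are at most $d^{C_0}$.*
2. *Under worst-case errors, every server-based algorithm with $d^C$ rounds and precision $d^{-C}$ has squared error at least $1/2$ on a random $k$-parity, with probability $1-o(1)$.*

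The lower bound concerns access through global averages. It does not apply to a server that reads individual samples or messages, since such a server could simulate DGD.

## 5 Support Recovery via Truncation

The same mechanism appears in the linear model of [1], at a much smaller scale. For the loss $\frac12(y_i-\langle u\odot u-v\odot v,x_i\rangle)^2$, DGD reads

$$u_i^{t+1}=\sum_{i'}W_{ii'}\,u_{i'}^t\odot(\mathbf 1+2\eta g_{i'}^t),\qquad v_i^{t+1}=\sum_{i'}W_{ii'}\,v_{i'}^t\odot(\mathbf 1-2\eta g_{i'}^t). \tag{6}$$

Here $g_i^t$ is the residual of agent $i$ multiplied by $x_i$, and $u_i^0=v_i^0=\alpha\mathbf 1$. As in [1], $\mathrm{Trun}_k$ keeps the $k$ entries of largest magnitude.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Suppose that (1) and Assumptions 1–2 hold with $|S|=k$. Suppose also that $f^\star$ has no Fourier coefficient of degree one, and that every $j\in S$ has influence at least $\mu>0$. Let*

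$$t=\Big\lceil\frac{Ct_{\rm mix}^2}{\delta\mu}\Big\rceil,\qquad 0<\eta\le\frac{\delta\mu}{Ct^2},\qquad 0<\alpha\le\frac\eta{\sqrt d},\qquad m\ge\frac{CD^4t^2\log d}{(\delta\mu)^2}.$$

*With probability at least $1-1/d$, the support of $\mathrm{Trun}_k(u_i^t\odot v_i^t)$ equals $S$ for every agent $i$.*

The best linear predictor here is zero, yet training the linear model reveals the relevant variables. In Example 1 with fixed $k$ and $\mu$, $O(\log d\,(\log\log d)^4)$ samples in total suffice.

## 6 Conclusion

When neighbors hold correlated data on a large, rapidly mixing network, the disagreement left by gossip can be a computational resource. It lets DGD select sparse nonlinear features that global averaging of limited precision cannot find efficiently. Our results are theoretical, and we report no experiments. Extensions to ReLU networks and slowly mixing graphs remain open, as does an end-to-end guarantee with the sample size of Proposition 1.

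# A Appendix

Sections A.1 and A.2 contain notation and basic estimates. Section A.3 computes the effect of the implicit regularizer, Section A.4 controls the trajectory, and Section A.5 proves the main results.

## A.1 Full Notations

Through Section A.5.1, both $X=O(Y)$ and $X\lesssim Y$ mean $|X|\le\Gamma^CY$ for an absolute $C$ **that does not depend on $a$**. We choose $a$ so large that each of the finitely many hidden factors is below $M^{1/2}$. Accordingly, $X\gtrsim1$ means $X\ge\Gamma^{-C}$.

**The infinite-width model.** This model is used only in the proof. Let $\theta=(\beta,c)$ with $c=(c_A)_{A\subseteq[d]}$, write $\psi_j=\psi(\beta_j)$, and define

$$\Phi(\beta,x)=(\psi^Ax^A)_A,\qquad F_\theta=\langle c,\Phi\rangle,\qquad \ell_i(\theta)=\tfrac12(y_i-F_\theta(x_i))^2,\qquad r=f^\star-F_\theta .$$

With $\sigma^2=\mathbb E\xi_i^2$, the population loss satisfies

$$\mathcal L=\mathbb E\ell_i=\tfrac12\|r\|^2+\tfrac12\sigma^2,\qquad \hat r(A)=\hat f^\star(A)-c_A\psi^A,\qquad \partial_{c_A}\mathcal L=-\psi^A\hat r(A). \tag{7}$$

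Put

$$\widehat{\mathcal L}=\frac1m\sum_i\ell_i,\qquad \widehat\Psi=\frac1{2m}\sum_{i,i'}G_{ii'}\langle\nabla\ell_i,\nabla\ell_{i'}\rangle,\qquad \Psi=\mathbb E\widehat\Psi .$$

All expectations are taken at a fixed $\theta$.

**Quantities attached to coordinate $j$.** Let

$$c_{[j]}=(c_A)_{A\ni j},\qquad N_j=\|c_{[j]}\|^2,\qquad Q_j=\tfrac12\beta_j^2-N_j,$$

$$g_{ij}=(y_i-F_\theta(x_i))\big(\psi^{A\setminus\{j\}}x_i^A\big)_{A\ni j},\qquad C_j=\frac1m\sum_{i,i'}G_{ii'}\,\mathbb E\,g_{ij}g_{i'j}^T,\qquad \nu_j=\operatorname{tr}C_j .$$

Also let $\kappa_p=\frac1m\sum_{i,i'}G_{ii'}R_{ii'}^p$, with $0^0=1$, and $\kappa_*=\frac1m\operatorname{tr}G$.

**The region.** We work in the convex set

$$\mathcal R=\{\theta:\ \|c\|\le k+4,\ \ |\beta_l|\le1/d\text{ for all }l\notin S\}.$$

There $\|\Phi\|_1=\prod_j(1+\psi_j)\lesssim1$, and the same bound holds for each partial derivative of $\Phi$ of order at most three. Hence $\ell_i$ and its derivatives up to order three have norm $O(1)$ on $\mathcal R$. Moreover, on $\mathcal R$,

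$$Q_j\le1\quad\Longrightarrow\quad\beta_j^2\le2+B^2/2<B^2. \tag{8}$$

## A.2 Preliminary Lemmas

**Lemma 1.** *We have $\|W^s-J\|_\infty\le2^{1-\lfloor s/t_{\rm mix}\rfloor}$, $G\succeq0$ and $\|G\|_\infty\le4t_{\rm mix}$. Also $\kappa_0=0$ and $\kappa_p,\kappa_*\in[0,4t_{\rm mix}]$. With $\iota=4D^2t_{\rm mix}/\sqrt m$:*

- *$\kappa_p\ge\delta-\iota$ for $1\le p\le k$;*
- *$\kappa_{p-1}-\kappa_{p+1}\ge\delta-\iota$ for $2\le p\le k$;*
- *$\kappa_{p-1}-\kappa_{p+1}\ge-\iota$ for all $p\ge2$.*

*Proof.* The norm bounds follow from submultiplicativity. We have $G\mathbf 1=0$, and the other eigenvalues of $G$ are $\lambda/(1-\lambda)\ge0$, for eigenvalues $\lambda$ of $W$. Entrywise powers of $R$ are positive semidefinite by the Schur product theorem, so $\kappa_p\ge0$.

Split the series for $G$ at $s_0=t_{\rm mix}\lceil\log_2m\rceil$. Since $W^s$ has nonnegative entries,

$$G_{ii'}\ge W_{ii'}-(s_0+4t_{\rm mix})/m\ge W_{ii'}-4t_{\rm mix}/\sqrt m .$$

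Each row of $R$ has at most $D^2$ nonzero entries. Multiply the last display by $R_{ii'}^p$ or by $R_{ii'}^{p-1}(1-R_{ii'}^2)$, sum, and use (4). ∎

**Lemma 2.** *Suppose that a function $Z$ of the data changes by at most $b/m$ when one agent's sample changes. Then $\Pr(Z-\mathbb EZ\ge z)\le\exp(-mz^2/(D^2b^2))$ for $z\ge0$.*

*Proof.* Group the $d$ copies of each underlying variable in Assumption 2(i), and generate each label using its own independent seed. If these independent sources affect $n_1,n_2,\dots$ agents, then $\sum n_q^2\le D^2m+m\le2D^2m$. McDiarmid's inequality [22] bounds the tail by $\exp(-2z^2/\sum(n_qb/m)^2)$. ∎

**Lemma 3.** *With probability at least $1-2^{-d}$,*

$$\sup_{\mathcal R}\big(\|\nabla\widehat{\mathcal L}-\nabla\mathcal L\|+\|\nabla\widehat\Psi-\nabla\Psi\|\big)\lesssim m^{-1/2},\qquad \max_{U\ne\emptyset}\Big|\frac1P\sum_p\omega_p^U\Big|\lesssim P^{-1/2}.$$

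*Proof.* Each entry of $\nabla\ell_i$ and $\nabla^2\ell_i$ is a linear combination of the variables $y_i^ex_i^U$, with $e\in\{0,1\}$ and $U\subseteq[d]$. The coefficients depend only on $\theta$. On $\mathcal R$, their absolute values sum to $O(1)$ over all terms and entries. By symmetry of $G$,

$$\nabla\widehat\Psi=\frac1m\sum_{i,i'}G_{ii'}\nabla^2\ell_i\,\nabla\ell_{i'}. \tag{9}$$

It therefore suffices to control the statistics $\frac1m\sum_iy_i^ex_i^U$ and $\frac1m\sum_{i,i'}G_{ii'}y_i^ex_i^Uy_{i'}^{e'}x_{i'}^V$. There are at most $2^{2d+3}$ of them, and Lemma 2 applies to each with $b=16t_{\rm mix}$. A union bound gives the first estimate, since $d\le\Gamma$. The second follows from Hoeffding's inequality and a union bound. ∎

We work on this event until the end of the proof of Theorem 1.

## A.3 The Implicit Regularizer

The loss gradient conserves $Q_j$, whereas $\nabla\Psi$ increases it.

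**Lemma 4.** *If $|\beta_j|<B$, then $\langle\nabla Q_j,\nabla\mathcal L\rangle=0$. If also $Q_j>0$, then $\mathcal D_j:=Q_j^{-2}\langle\nabla Q_j,\nabla\Psi\rangle$ satisfies*

$$0\le8\nu_j\le\frac{4\beta_j^2}{Q_j}\,\nu_j\le\mathcal D_j\le8\nu_j\Big(1+\frac{N_j}{Q_j}\Big)^2. \tag{10}$$

*Proof.* For $|\beta_j|<B$,

$$\partial_{\beta_j}\ell_i=-2\beta_j\langle c_{[j]},g_{ij}\rangle,\qquad \nabla_{c_{[j]}}\ell_i=-\beta_j^2g_{ij}.$$

So $\langle\nabla Q_j,\nabla\ell_i\rangle=0$ identically. Differentiating gives $\nabla^2\ell_i\nabla Q_j=-\nabla^2Q_j\nabla\ell_i$. On the block $(\beta_j,c_{[j]})$ we have $\nabla^2Q_j=\operatorname{diag}(1,-2I)$, and elsewhere it is zero. Thus (9) yields

$$\langle\nabla Q_j,\nabla\Psi\rangle=2\beta_j^4\nu_j-4\beta_j^2\,c_{[j]}^TC_jc_{[j]}.$$

Since $G\succeq0$, also $C_j\succeq0$, so $0\le c_{[j]}^TC_jc_{[j]}\le N_j\nu_j$. Now use $\beta_j^2=2(Q_j+N_j)$. ∎

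We compare the rates $\nu_j$ with the common baseline

$$\nu_0=\sum_{V\subseteq[d]}(\psi^V)^2\Big(\sum_{U\subseteq[d]}\hat r(U)^2\kappa_{|U\triangle V|+1}+\sigma^2\kappa_*\Big).$$

On $\mathcal R$ we have $0\le\nu_0\lesssim1$.

**Lemma 5.** *On $\mathcal R$, $\nu_l=\nu_0+O(\psi_l^2)$ for every $l\notin S$. For $j\in S$ with $\psi_j>0$,*

$$\nu_j\ge\nu_0+\delta\sum_{U\subseteq S,\ U\ni j}\hat r(U)^2-O\big(\psi_j^2+m^{-1/2}+\psi_j^{-2}\|\nabla\mathcal L\|^2\big), \tag{11}$$

$$\nu_j\ge\frac\delta2\sum_{U\subseteq S}\hat r(U)^2-\psi_j^{-2}\|\nabla\mathcal L\|^2. \tag{12}$$

*Proof.* The columns are independent and centered, so $\mathbb E[x_i^Ux_{i'}^V]=\mathbf 1\{U=V\}R_{ii'}^{|U|}$. The noise contributes only when $i=i'$. For every $j\in[d]$ this gives

$$\nu_j=\sum_{V\not\ni j}(\psi^V)^2\Big(\sum_U\hat r(U)^2\kappa_{|U\triangle(V\cup\{j\})|}+\sigma^2\kappa_*\Big). \tag{13}$$

The index of $\kappa$ is $|U\triangle V|+1$ if $j\notin U$, and $|U\triangle V|-1$ otherwise. The terms of $\nu_0$ with $V\ni j$ sum to $O(\psi_j^2)$. Therefore

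$$\nu_j-\nu_0=\sum_{V\not\ni j}\sum_{U\ni j}(\psi^V)^2\hat r(U)^2\big(\kappa_{|U\triangle V|-1}-\kappa_{|U\triangle V|+1}\big)+O(\psi_j^2). \tag{14}$$

If $j\notin S$, then $\hat r(U)=-c_U\psi^U$ for $U\ni j$. The double sum is then $O(\psi_j^2)$, which proves the first claim.

Let $j\in S$. The terms with $|U\triangle V|=1$ have $V=U\setminus\{j\}$, and (7) gives

$$\sum_{U\ni j}(\psi^{U\setminus\{j\}})^2\hat r(U)^2\le\psi_j^{-2}\|\nabla\mathcal L\|^2 .$$

In particular, this bounds $\hat r(\{j\})^2$. In all other terms of (14), the difference of the $\kappa$'s is at least $-\iota$. It is at least $\delta-\iota$ when $V=\emptyset$ and $U\subseteq S$. This proves (11).

All terms of (13) are nonnegative. Keeping those with $V=\emptyset$, $U\subseteq S$ and $U\ne\{j\}$, and using $\iota\le\delta/2$, proves (12). ∎

**Lemma 6.** *Let $\theta\in\mathcal R$ and $l\notin S$, with $Q_l>0$ and $N_l\le Q_l$. Then $H_l=N_l/Q_l^2$ satisfies*

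$$\langle\nabla H_l,\nabla\mathcal L\rangle\ge0,\qquad \langle\nabla H_l,\nabla\Psi\rangle\le O(\beta_l^2).$$

*Proof.* By (7), $\langle\nabla N_l,\nabla\mathcal L\rangle=2\sum_{A\ni l}(c_A\psi^A)^2\ge0$. Together with Lemma 4, this gives the first claim.

Let $z=\beta_l^2c_{[l]}$, so $\|z\|\le|\beta_l|^3$. Let $\theta'$ denote the parameters outside the block $(\beta_l,c_{[l]})$. The loss depends on that block only through $z$. Splitting the inner product in $\Psi$ by blocks gives

$$2\Psi=\Psi_1(z,\theta')+\beta_l^4\,\nu_l(z,\theta')+4\beta_l^2\,c_{[l]}^TC_l(z,\theta')\,c_{[l]},$$

where $\Psi_1=\frac1m\sum G_{ii'}\mathbb E\langle\nabla_{\theta'}\ell_i,\nabla_{\theta'}\ell_{i'}\rangle$. Each of $\Psi_1$, $\nu_l$ and $C_l$ is a polynomial of degree at most four in $z$, whose part of degree $n$ is $O(\|z\|^n)$.

The loss $\ell_i$ involves $z$ and column $l$ only through $x_{il}z$. That column is centered and independent of the labels and the other columns. Hence $\Psi_1$ has no linear part in $z$. Applying $\langle c_{[l]},\nabla_{c_{[l]}}\rangle$ to the last display therefore gives

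$$\langle\nabla N_l,\nabla\Psi\rangle=8\beta_l^2c_{[l]}^TC_lc_{[l]}+O(\beta_l^6)\le8\beta_l^2\nu_lN_l+O(\beta_l^6).$$

By (10), $\langle\nabla Q_l,\nabla\Psi\rangle\ge4\beta_l^2\nu_lQ_l$. The main terms cancel in the derivative of $N_l/Q_l^2$, leaving at most $O(\beta_l^6/Q_l^2)$. Finally, $\beta_l^2\le4Q_l$. ∎

## A.4 Dynamics of DGD

Let $\tilde r_i^t=y_i-F_{\beta_i^t,w_i^t}(x_i)$ be the actual residual. Define auxiliary weights by

$$c_i^0=0,\qquad c_i^{t+1}=\sum_{i'}W_{ii'}\big(c_{i'}^t+\eta\,\tilde r_{i'}^t\,\Phi(\beta_{i'}^t,x_{i'})\big).$$

Put $\theta_i^t=(\beta_i^t,c_i^t)$, and let $\theta^t=(\bar\beta^t,\bar c^t)$ be the average over agents. A superscript $t$ on a function of $\theta$ means evaluation at $\theta^t$.

Let $t_*\le T$ be the largest time such that, for all $t\le t_*$,

$$\|\bar c^t\|\le k+3,\qquad Q_j^t\ge\alpha^2/4\ \ (j\in[d]),\qquad N_l^t\le Q_l^t,\ \ |\bar\beta_l^t|\le2M^{-4}\ \ (l\notin S). \tag{15}$$

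These conditions hold at $t=0$.

**Proposition 2.** *For $t\le t_*$, all $\theta_i^t$ lie in $\mathcal R$, and*

$$\|\theta_i^t-\theta^t\|+\|\theta^{t+1}-\theta^t\|+\max_x|F_{\beta_i^t,w_i^t}(x)-F_{\theta^t}(x)|\lesssim\eta .$$

*Moreover,*

$$\theta^{t+1}=\theta^t-\eta\nabla\mathcal L^t+\eta^2\nabla\Psi^t+E^t,\qquad \sum_{t<t_*}\|E^t\|\lesssim M^{-49}. \tag{16}$$

*Proof.* We argue by induction on $t$, assuming that the local iterates so far lie in $\mathcal R$.

*Finite width.* This step combines random features [20] with the small-bias property [21]. Let $\Omega_{pA}=P^{-1/2}\omega_p^A$, so that $F_{\beta,w}=\langle w,\Omega\Phi\rangle$. Comparing recursions gives $\|w_i^t-\Omega c_i^t\|\le T\tau$. As long as the earlier actual residuals are within one of their infinite-width counterparts, we also have $\|c_i^t\|_1\lesssim\eta T$.

The columns of $\Omega$ are unit vectors, and their pairwise inner products are $O(P^{-1/2})$ by Lemma 3. Hence, for every vector $\phi$,

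$$|\langle w_i^t,\Omega\phi\rangle-\langle c_i^t,\phi\rangle|\lesssim(\eta TP^{-1/2}+T\tau)\|\phi\|_1\lesssim\eta^3\|\phi\|_1 .$$

Take $\phi=\Phi$ and $\phi=\partial_{\beta_j}\Phi$. This continues the induction on residuals and shows that

$$\theta_i^{t+1}=\sum_{i'}W_{ii'}\big(\theta_{i'}^t-\eta\nabla\ell_{i'}(\theta_{i'}^t)\big)+O(\eta^3). \tag{17}$$

*Consensus.* Unrolling (17) and using Lemma 1,

$$\theta_i^t-\theta^t=-\eta\sum_{s=1}^t\sum_{i'}(W^s-J)_{ii'}\nabla\ell_{i'}(\theta_{i'}^{t-s})+O(\eta^3),$$

and the same holds at time $t+1$. Thus the deviations and the step of the average are $O(\eta)$. By the margins in (15), $\theta_i^{t+1}\in\mathcal R$, which closes the induction.

*Second order.* Substitute $\nabla\ell_{i'}(\theta_{i'}^{t-s})=\nabla\ell_{i'}(\theta^t)+O(\eta s)$ in the last display to obtain

$$\theta_i^t-\theta^t=-\eta\sum_{i'}G_{ii'}\nabla\ell_{i'}(\theta^t)+O\big(\eta^2+\eta2^{-t/t_{\rm mix}}\big).$$

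Average (17), expand each gradient about $\theta^t$, and apply (9) and Lemma 3. This gives (16) with

$$\|E^t\|\lesssim\eta^3+\eta^22^{-t/t_{\rm mix}}+\eta m^{-1/2}.$$

The bound on the sum follows from $T\eta^3=M^{-49}$ and $m^{-1/2}\le\eta^2$. ∎

**Lemma 7.** *Let $0\le t_0\le t_1\le t_*$.*

*(a) We have $\mathcal L^{t_1}\le\mathcal L^{t_0}+O(M^{-49})$ and $\eta\sum_{t<t_*}\|\nabla\mathcal L^t\|^2\le2$.*

*(b) For $h=1/Q_j$, and for $h=H_l$ with $l\notin S$,*

$$h^{t_1}-h^{t_0}=\sum_{t=t_0}^{t_1-1}\big\langle\nabla h^t,-\eta\nabla\mathcal L^t+\eta^2\nabla\Psi^t\big\rangle+O(M^{-9}).$$

*(c) Let $0<q\le1$ and $\varphi^t\ge0$. Suppose that $\mathcal D_j^t\ge\varphi^t-O(M^{20}\|\nabla\mathcal L^t\|^2)$ whenever $t_0\le t<t_1$ and $Q_j^t\le q$. Then*

$$\frac1{Q_j^{t_1}}\le\max\Big\{\frac1q,\ \frac1{Q_j^{t_0}}-\eta^2\sum_{t=t_0}^{t_1-1}\varphi^t\Big\}+O(M^{-9}).$$

*Proof.* (a) Smoothness, (16) and Young's inequality give

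$$\mathcal L^{t+1}\le\mathcal L^t-\tfrac\eta2\|\nabla\mathcal L^t\|^2+O(\eta^3+\|E^t\|).$$

Sum this and use $\mathcal L^0-\sigma^2/2\le1/2$.

(b) Part (a) and (16) imply $\sum_{t<t_*}\|\theta^{t+1}-\theta^t\|^2\lesssim M^{-49}$. On the segments between iterates, $Q_j\ge\alpha^2/8$ and $\|\nabla Q_j\|^2\lesssim1+Q_j$. The first two derivatives of $h$ are therefore $O(\alpha^{-8})=O(M^{40})$. Apply Taylor's formula and (16).

(c) If $Q_j^t\le q$ throughout $[t_0,t_1)$, apply (b) to $1/Q_j$. The terms in $\nabla\mathcal L$ vanish by (8) and Lemma 4. The error in the hypothesis contributes $O(M^{20}\eta)$ by (a).

Otherwise, let $t'$ be the last time in $[t_0,t_1)$ with $Q_j^{t'}>q$. Then $1/Q_j^{t'+1}\le1/q+O(M^{40}\eta)$, and the same argument applies from $t'+1$. ∎

The next proposition shows that all irrelevant gates follow one common countdown. Put $\Lambda^t=8\eta^2\sum_{s<t}\nu_0^s$.

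**Proposition 3.** *For $t\le t_*$ and $l\notin S$,*

$$\frac2{(\bar\beta_l^t)^2}=2M^{10}-\Lambda^t+O(M^6). \tag{18}$$

*Every agent records its model by time $t_*$.*

*Proof.* Recall that $\eta^2T=M^{11}$. Since $H_l^0=0$ and $(\bar\beta_l^t)^2\le4M^{-8}$, Lemmas 6 and 7(b) give $H_l^t\lesssim M^3$. Hence

$$N_l^t/Q_l^t=H_l^tQ_l^t\lesssim M^{-5}. \tag{19}$$

Lemmas 4 and 5 now give $\mathcal D_l^t=8\nu_0^t+O(M^{-5})$. Since $1/Q_l^0=2M^{10}$, Lemma 7(b) yields $1/Q_l^t=2M^{10}-\Lambda^t+O(M^6)$. Finally, $0\le1/Q_l-2/\beta_l^2\le H_l$, which proves (18).

We next show that the first three conditions in (15) hold with room to spare. For the third, this is (19). For the second, Lemma 7(c) with $q=1$ and $\varphi=0$ gives $Q_j^t\ge\alpha^2/3$.

For the first, Lemma 7(a) gives $\|r^t\|\le2$, so $\|F_{\theta^t}\|\le3$. A set $A$ whose gates all exceed one in absolute value has $\psi^A\ge1$. Such sets contribute at most $9$ to $\|\bar c^t\|^2$. Every other set contains some $j$ with $|\bar\beta_j^t|\le1$, and $N_j\le\beta_j^2/2$ because $Q_j>0$. Thus

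$$\|\bar c^t\|^2\le9+(k+1)/2\le(k+3)^2-6 .$$

A step of size $O(\eta)$ cannot violate these three conditions. So if $t_*<T$, some $l\notin S$ has $|\bar\beta_l^{t_*}|\ge1.9M^{-4}$. By (18), all $l\notin S$ then have $|\bar\beta_l^{t_*}|\ge1.5M^{-4}$. There are more than $d/2$ of them, and local gates are within $O(\eta)$ of their averages. Every agent has therefore recorded its model. If $t_*=T$, the claim holds by definition. ∎

## A.5 Proof of Main Results

### A.5.1 Proof of Theorem 1

Fix an agent, and let $\hat t\le t_*$ be its recording time. By Proposition 2, it suffices to show that $\|r^{\hat t}\|^2\le\varepsilon/2$. Suppose not. Lemma 7(a) then gives

$$\|r^t\|^2\ge\varepsilon/3\qquad\text{for all }t\le\hat t. \tag{20}$$

Let $\varepsilon_0=\sqrt{\varepsilon2^{-k}}/4$ and $\lambda=\delta\varepsilon_0^2\gtrsim1$. Call $A\subseteq S$ *heavy* if $|\hat f^\star(A)|\ge\varepsilon_0$. The other coefficients have total squared mass at most $\varepsilon/16$. Fix a coordinate $j$ in a heavy set.

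**Step 1: the countdown of $j$ runs faster than the baseline.** By (15), $\psi_j^{-2}\le4M^{20}$ and $\sum_{U\not\subseteq S}\hat r(U)^2\lesssim M^{-16}$. So (12) and (20) imply, for $t\le\hat t$,

$$8\nu_j^t\ge\delta\varepsilon-O(M^{20}\|\nabla\mathcal L^t\|^2). \tag{21}$$

We claim that there is $q\in(0,1]$ with $q\gtrsim1$ such that

$$Q_j^t\le q\quad\Longrightarrow\quad\mathcal D_j^t\ge8\nu_0^t+\lambda-O(M^{20}\|\nabla\mathcal L^t\|^2). \tag{22}$$

Choose a sufficiently small $b\gtrsim1$. If $\psi_j\le b$, a heavy set $U\ni j$ has $|\hat r(U)|\ge\varepsilon_0-O(b)\ge\varepsilon_0/2$. The terms $O(\psi_j^2+m^{-1/2})$ in (11) are then at most $\lambda/8$, so

$$\nu_j\ge\nu_0+\lambda/8-O(M^{20}\|\nabla\mathcal L\|^2).$$

Together with (10), this gives (22).

If $\psi_j>b$ and $Q_j\le q$, then (8) and (10) give $\mathcal D_j\ge(4b/q)\nu_j$. By (21), it suffices to choose $q$ with $b\delta\varepsilon/(2q)\ge8\sup_{\mathcal R}\nu_0+\lambda$. This proves the claim.

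**Step 2: it finishes before the agent records.** Put $t_1=\hat t-2M\eta^{-2}$. We claim that $t_1\ge0$ and

$$\Lambda^{t_1}+\lambda\eta^2t_1\ge2M^{10}. \tag{23}$$

If $\hat t=T$, this follows from $\eta^2T=M^{11}$ and $\Lambda^{t_1}\ge0$.

Otherwise, more than $k$ of the agent's gates exceed $M^{-4}$ at time $\hat t$. So some $l\notin S$ has $|\bar\beta_l^{\hat t}|\ge M^{-4}/2$, and (18) gives $\Lambda^{\hat t}\ge2M^{10}-9M^8$. Since $\nu_0\lesssim1$, it follows that $\lambda\eta^2\hat t\gtrsim M^{10}$, and hence $\lambda\eta^2\hat t\ge M^9$. Passing from $\hat t$ to $t_1$ changes the left side of (23) by only $O(M)$. This proves the claim.

By (22), (23) and Lemma 7(c), $1/Q_j^{t_1}\le1/q+1$.

**Step 3: the gate opens fully.** By (10) and (21), Lemma 7(c) applies from time $t_1$ with threshold $1$ and $\varphi^t=\lambda$. Since $\lambda M\ge1/q+1$, we obtain $Q_j^t\ge1/2$ throughout $[\hat t-M\eta^{-2},\hat t]$. Hence $\psi_j\ge1$ there. It follows that $\psi^A\ge1$ on this interval for every heavy $A$.

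**Step 4: contradiction.** By Lemma 7(a), some $t$ in this interval has $\|\nabla\mathcal L^t\|^2\le2\eta$. At that time (7) gives

$$\sum_{A\text{ heavy}}\hat r(A)^2\le2\eta,\qquad |\langle r,F_{\theta^t}\rangle|=|\langle\bar c^t,\nabla_c\mathcal L^t\rangle|\lesssim\sqrt\eta .$$

Splitting $f^\star$ into its heavy part and the remainder,

$$\|r\|^2=\langle r,f^\star\rangle-\langle r,F_{\theta^t}\rangle\le\tfrac14\sqrt\varepsilon\,\|r\|+O(\sqrt\eta).$$

This contradicts (20). ∎

### A.5.2 Proof of Theorem 2

Condition on the algorithm's randomness. Consider a reference run in which the server always receives the expected average for labels that are uniform signs independent of the features. This run is deterministic.

Let $q_{t,i}(x,y)$ be the message function of agent $i$ in round $t$ of that run, and write

$$\frac1m\sum_iq_{t,i}(x,y)=a_t(x)+y\,b_t(x),\qquad \|b_t(x)\|\le1 .$$

The reference answer is $\hat a_t(\emptyset)$. Since each $x_i$ is uniform, the expected average under $y_i=x_i^S$ is $\hat a_t(\emptyset)+\hat b_t(S)$. Parseval's identity gives $\sum_S\|\hat b_t(S)\|^2\le1$. Hence at most $4T/\tau^2$ sets $S$ have $\|\hat b_t(S)\|>\tau/2$ in some round.

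Fix any other $S$, and let $Z_t$ be the distance between the empirical average and its expectation. Each sample is independent of all but at most $D^2$ samples, so $\mathbb EZ_t\le D/\sqrt m\le\tau/4$. Lemma 2 with $b=2$ gives

$$\Pr(Z_t>\tau/2)\le\exp\big(-m\tau^2/(64D^2)\big).$$

Choose the errors so that the server receives the reference answer whenever it is admissible. Outside the exceptional events above, the algorithm returns the output of the reference run. Distinct parities are at distance $\sqrt2$, so that output is at squared distance less than $1/2$ from at most one of them. ∎

### A.5.3 Proof of Corollary 1

For polynomial $m$ and large $d$, we may take $t_{\rm mix}=d$ in Example 1. Since $(18k)^k\le d^{1+o(1)}$, the choice $\Gamma=d^5$ is admissible for $\varepsilon=1/d$. Theorem 1 gives the first claim with $C_0=3000a$, provided $C'\ge C_0$.

Take also $C'\ge2C+1$. Since $\binom dk\ge(d/k)^k$ grows faster than every polynomial, both terms in Theorem 2 tend to zero. ∎

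### A.5.4 Proof of Proposition 1

In this proof $O(\cdot)$ hides only absolute constants. Put $h=2\eta$, so that $ht\le1/2$. Fix a coordinate $j$, and let $g=(y_ix_{ij})_{i\in[m]}$, with average $\bar g$.

By induction, up to time $t$ all entries of $u$ and $v$ lie in $(0,3\alpha]$, and all predictions are $O(d\alpha^2)=O(h^2)$. Replacing residuals by labels in (6) therefore changes $u/\alpha$ and $v/\alpha$ by $O(h^3t)$. Expanding $(W(I\pm h\operatorname{diag}g))^t\mathbf 1$ gives

$$u_{ij}^t/\alpha=1+hX_i+h^2Y_i+O(h^3t^3),\qquad v_{ij}^t/\alpha=1-hX_i+h^2Y_i+O(h^3t^3),$$

where

$$X=\sum_{s=1}^tW^sg,\qquad Y=\sum_{s,s'\ge1,\ s+s'\le t}W^s(g\odot W^{s'}g).$$

Write each power of $W$ as $J+(W^s-J)$ and use Lemma 1. This yields

$$X_i=O(t_{\rm mix}+t|\bar g|),\qquad Y_i=\frac tm\,g^TGg+O(t_{\rm mix}^2+t^2|\bar g|).$$

Consequently, for every agent $i$,

$$\frac{u_{ij}^tv_{ij}^t/\alpha^2-1}{2h^2t}=\frac1mg^TGg+O\Big(\frac{t_{\rm mix}^2}t+t|\bar g|+ht^2\Big). \tag{24}$$

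We have $\mathbb E\bar g=\hat f^\star(\{j\})=0$. The mean of $\frac1mg^TGg$ is $\nu_j$ evaluated at $\theta=0$. By Lemma 2 and a union bound, with probability at least $1-1/d$, for all $j$,

$$|\bar g|=O\big(D\sqrt{\log d/m}\big),\qquad \Big|\frac1mg^TGg-\nu_j\Big|=O\big(Dt_{\rm mix}\sqrt{\log d/m}\big).$$

For large $C$, the left side of (24) is thus within $\delta\mu/5$ of $\nu_j$. At $\theta=0$, formula (13) gives

$$\nu_j-\nu_0=\sum_{U\ni j}\hat f^\star(U)^2\big(\kappa_{|U|-1}-\kappa_{|U|+1}\big).$$

This is zero for $j\notin S$. For $j\in S$ it is at least $(\delta-\iota)\mu\ge\delta\mu/2$, by Lemma 1. So at every agent, the entries of $u_i^t\odot v_i^t$ on $S$ are strictly larger than all the others. ∎
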